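# Efficient monetary estimation of extreme Wang distortion risk measures at intermediate levels

Claude

*Autonomous unpublished manuscript*

**Abstract.** The empirical, trimmed and winsorised estimators of an extreme Wang distortion risk measure are nondecreasing in the data and equivariant under changes of location and scale. We find the smallest asymptotic variance of any estimator with these properties that uses the same order statistics, for independent heavy-tailed data and an intermediate level. The lower bound holds in the Pareto model, for almost every tail index $\gamma$ in an explicit range, and does not require linearity. Under a second-order condition, a max–min of L-statistics attains it, in general with an asymptotic bias. When few observations are discarded, the bound is finite throughout the interior of the range of $\gamma$ where the risk measure exists. It is then strictly below the empirical estimator's variance for every concave distortion function. For the Tail-Value-at-Risk, it equals the variance of the generalised Pareto maximum likelihood estimator if and only if $\gamma\le(\sqrt{17}-3)/4$, and it is equivalent to $2\exp(1/(1-\gamma))$ as $\gamma\to1$.

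**AMS Subject Classifications:** 62G32, 62G20, 62G30.

**Keywords:** efficiency bound, heavy-tailed distribution, L-statistic, monetary risk measure, Wang distortion risk measure, winsorising.

## 1 Introduction

The capital that an insurer holds against rare losses is computed from the largest claims on record. Such claims are commonly modelled by a heavy-tailed distribution, whose survival function decays roughly like $x^{-1/\gamma}$. Their severity is often summarised by a Wang distortion risk measure (DRM; Wang, 1996), such as the Tail-Value-at-Risk. Every Wang DRM is monotone, cash-additive and positively homogeneous, which are three of the axioms of Artzner et al. (1999). Since capital is set by an estimate, it is reasonable to ask the same of the estimator. For short, we call an estimator with these three properties *monetary*.

El Methni and Stupfler (2017) introduced extreme Wang DRMs and studied their empirical plug-in estimator. To reduce its variability, El Methni and Stupfler (2018) constructed a class of trimmed and winsorised estimators, all monetary, and then multiplied them by a correction factor. Their theory leaves two questions open. First, all these estimators have the same asymptotic variance: can a monetary estimator do better? Second, this variance is infinite for very heavy tails, which for the Tail-Value-at-Risk means $\gamma\ge1/2$. Can a monetary estimator keep the usual rate of convergence there?

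The standard treatment of very heavy tails is to insert an estimate of $\gamma$ into a parametric formula; see Necir et al. (2010), El Methni and Stupfler (2017) and Daouia et al. (2025). This does not preserve the axioms in general. The minimax bounds of Drees (2001) and Novak (2014), and the optimality result of Bhattacharya et al. (2017) for a trimmed Hill estimator, do not impose them. On the axiomatic side, Kou et al. (2013) and Aichele et al. (2025) represent certain classes of monetary estimators as suprema of L-statistics. We know of no earlier efficiency bound for monetary estimators of extreme Wang DRMs.

We answer both questions positively at intermediate levels, and determine how large the improvement can be. The best variance is given by the variance formula of El Methni and Stupfler, minimised over the distortion functions that are *tangent* to the one of interest. In an explicit range of tail indices, a monetary estimator can do better in the Pareto model only on a Lebesgue null set. A single monetary estimator attains the bound, without knowledge of $\gamma$, on any open interval in that range.

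The lower bound comes from placing a relocated and rescaled Pareto sample underneath a slightly perturbed one. The passage to almost every $\gamma$ adapts an argument of Bahadur (1964). The estimator borrows the two-point interpolation used in the lattice form of the Stone–Weierstrass theorem (Kakutani, 1941). Optimising a kernel is a familiar idea in tail index estimation (Csörgő et al., 1985), and our Gaussian approximation is that of Drees (1998).

Section 2 sets out the framework. Section 3 gives the lower bound and the efficient estimator. Section 4 treats the Tail-Value-at-Risk, and Section 5 discusses the scope of the results. Proofs are in Appendices A and B.

## 2 Extreme Wang DRMs and monetary estimators

Let $X_1,\dots,X_n$ be independent copies of a positive random variable with quantile function $q$. Denote their order statistics by $X_{1,n}\le\dots\le X_{n,n}$, and set $U(t)=q(1-1/t)$. Throughout, $k=k_n$ and $m=m_n$ are integers such that
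$$0\le m<k,\qquad k\to\infty,\qquad k/n\to0,\qquad m/k\to\tau\in[0,1).\tag{1}$$
The level of interest is $1-k/n$, and $m$ is the number of top observations to be discarded.

A distortion function $g$ is the distribution function of a probability measure $dg$ on $(0,1]$. Except in Remark 1, we assume that $dg$ is not a Dirac mass. The extreme Wang DRM to be estimated is
$$R_n=\int_0^1U\!\left(\frac n{ks}\right)dg(s).$$
We write $\mathbb P_\gamma$ for the Pareto model $U(t)=t^\gamma$. Departures from it are measured by the usual second-order condition.

**Condition $\mathcal C_2(\gamma,\rho,A)$.** Here $\gamma>0$, $\rho\le0$, the function $A$ has constant sign and tends to 0, and
$$\lim_{t\to\infty}\frac{U(tx)/U(t)-x^\gamma}{A(t)}=x^\gamma D_\rho(x)\quad\text{for all }x>0,$$
where $D_\rho(x)=(x^\rho-1)/\rho$ and $D_0=\log$.

For a probability measure $v$ on $(0,1]$, define
$$M_v(\gamma)=\int s^{-\gamma}dv(s),\qquad V_\gamma(v)=\frac{\gamma^2}{M_v(\gamma)^2}\iint\min(s,t)(st)^{-\gamma-1}dv(s)\,dv(t),\tag{2}$$
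and write $M=M_{dg}$. Suppose that $\mathcal C_2(\gamma,\rho,A)$ holds, that $\sqrt kA(n/k)\to\lambda\in\mathbb R$, and that $M(\gamma+1/2+\eta)<\infty$ for some $\eta>0$. Theorems 1 and 2 of El Methni and Stupfler (2018) then give
$$\sqrt k\,(T_n/R_n-1)\xrightarrow{d}\mathcal N(0,V_\gamma(dg))$$
for each of their intermediate estimators $T_n$, under a restriction on $m$ which implies $m=o(\sqrt k)$.

**Definition.** An estimator $T_n=T_n(X_{n-k,n},\dots,X_{n-m,n})$ is *monetary* if, for ordered real vectors $x$ and $y$,

- $T_n(x)\le T_n(y)$ whenever $x\le y$ componentwise;
- $T_n(cx+d)=cT_n(x)+d$ for all $c>0$ and $d\in\mathbb R$.

Such a function is 1-Lipschitz for the maximum norm, hence measurable. The basic examples are the L-statistics
$$\widehat R_n(v)=\int X_{n-\max(m,\lfloor ks\rfloor),n}\,dv(s),$$
which include the plug-in estimator and its trimmed and winsorised versions.

The corrected versions need not be monetary. For the trimmed Tail-Value-at-Risk with $m\ge1$, the correction factor is $(1-m/k)/(1-(m/k)^{1-\widehat\gamma_n})$. If $\widehat\gamma_n<1$ is the Hill estimator, then raising the loss $X_{n-k,n}$ lowers this factor and leaves the trimmed mean unchanged.

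## 3 Efficient monetary estimation

### 3.1 Tangent distortions

The statistic $\widehat R_n(v)$ aims at $U(n/k)M_v(\gamma)$. Requiring $M_v=M$ on an interval forces $v=dg$, which leaves nothing to optimise. A nonlinear estimator, however, can resemble a different L-statistic at each tail index. This motivates a local requirement. We say that $v$ is *tangent to $g$ at $\gamma$* if
$$\int s^{-\gamma}dv(s)=M(\gamma)\qquad\text{and}\qquad\int s^{-\gamma}\log(1/s)\,dv(s)=M'(\gamma).\tag{3}$$

The available order statistics correspond to the set $J_\tau=[\tau,1]\setminus\{0\}$. Let $\Gamma_0$ be the interior of $\{\gamma>0:M(\gamma)<\infty\}$, and for $\tau>0$ let
$$\Gamma_\tau=\left\{\gamma\in\Gamma_0:\ \frac{M'(\gamma)}{M(\gamma)-1}<\frac{\log(1/\tau)}{1-\tau^\gamma}\right\}.\tag{4}$$
These sets are open. Every compact subset of $\Gamma_0$ lies in $\Gamma_\tau$ for $\tau$ small enough.

**Proposition 1.** *Let $\gamma\in\Gamma_\tau$. Among the probability measures on $J_\tau$ that are tangent to $g$ at $\gamma$, exactly one, denoted by $v_\gamma$, minimises $V_\gamma$. The minimum*
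$$\sigma_\tau^2(\gamma)=V_\gamma(v_\gamma)$$
*is positive, finite and continuous on $\Gamma_\tau$. There are $a,b\in\mathbb R$ and $c\in(0,1]$, with $c=1$ if $b\ge0$, such that for $\tau\le u<1$,*
$$W_\gamma(u):=\frac1{M(\gamma)}\int_{(0,u]}s^{-\gamma}dv_\gamma(s)=\min\Big\{c,\ \max_{0\le t\le u}\,(at+bt^{1+\gamma})\Big\}.\tag{5}$$

Computing $\sigma_\tau^2(\gamma)$ is therefore a problem in three unknowns, subject to two constraints.

### 3.2 First step: a lower bound

The first result compares the concentration of an arbitrary monetary estimator with that of a Gaussian variable having variance $\sigma_\tau^2(\gamma)$. Let $\Phi$ be the standard Gaussian distribution function.

**Theorem 1.** *Assume (1), and let $(T_n)$ be any sequence of monetary estimators. For every bounded Borel set $B\subset\Gamma_\tau$ and all $t<t'$,*
$$\limsup_{n\to\infty}\int_B\mathbb P_\gamma\left(t<\sqrt k\left(\frac{T_n}{R_n}-1\right)\le t'\right)d\gamma\le\int_B\left[2\Phi\left(\frac{t'-t}{2\sigma_\tau(\gamma)}\right)-1\right]d\gamma.$$

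**Corollary 1.** *Suppose moreover that $\sqrt k(T_n/R_n-1)\xrightarrow{d}Z_\gamma$ under $\mathbb P_\gamma$, for each $\gamma$ in an interval $I\subset\Gamma_\tau$. Then, for almost every $\gamma\in I$,*
$$\inf_{z\in\mathbb R}\mathbb E(Z_\gamma-z)^2\ge\sigma_\tau^2(\gamma).$$

**Remark 1.** If $dg$ is the Dirac mass at $s_*\in J_\tau$, both results hold with $\Gamma_\tau$ replaced by $(0,\infty)$ and $\sigma_\tau^2(\gamma)$ by $\gamma^2/s_*$. This is the asymptotic variance of the empirical quantile, which is thus efficient among monetary estimators.

### 3.3 Second step: attaining the bound

Inserting an estimate of $\gamma$ in $\widehat R_n(v_\gamma)$ would not guarantee monotonicity. We use suprema and infima instead, since these operations preserve the axioms.

Fix a compact interval $H\subset\Gamma_\tau$. Take $s_0=\tau$ if $\tau>0$, and otherwise take any $s_0\in(0,1)$ such that $H\subset\Gamma_{s_0}$. Set
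$$x(t)=M(t)^{-1/t}\qquad\text{and}\qquad\pi(t)=\frac{M(t)-1}{s_0^{-t}-1}.$$
For $\theta,\theta'\in H$ with midpoint $\bar\theta$, and with $\delta_s$ the Dirac mass at $s$, let
$$p_{\theta,\theta'}=\begin{cases}\delta_{x(\bar\theta)}&\text{if }\theta\le\theta',\\ \pi(\bar\theta)\delta_{s_0}+(1-\pi(\bar\theta))\delta_1&\text{if }\theta>\theta'.\end{cases}$$
Given $C>0$, define
$$v_{\theta,\theta'}=(1-\omega)v_\theta+\omega\,p_{\theta,\theta'},\qquad\text{where }\omega=\min(1,C|\theta-\theta'|).\tag{6}$$
The next result shows that these weights overestimate the risk at $\theta$ and underestimate it at $\theta'$.

**Proposition 2.** *Each $p_{\theta,\theta'}$ is a probability measure on $[s_0,1]$. There is $C_H\ge\max(4,1/s_0)$ such that, for all $C\ge C_H$ and $\theta,\theta'\in H$,*
$$M_{v_{\theta,\theta'}}(\theta)\ge M(\theta)+\frac{(\theta-\theta')^2}{C},\qquad M_{v_{\theta,\theta'}}(\theta')\le M(\theta')-\frac{(\theta-\theta')^2}{C}.\tag{7}$$

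Now let $I\subset\Gamma_\tau$ be an open interval; when $\tau=0$, one may take $I=\Gamma_0$. Choose compact intervals $H_n$ exhausting $I$ so slowly that $C_{H_n}\le\log k$ for large $n$. With $H=H_n$ and $C=\log k$ in (6), define
$$\widehat R_n^\star=\sup_{\theta\in H_n}\ \inf_{\theta'\in H_n}\ \widehat R_n(v_{\theta,\theta'}).$$

**Theorem 2.** *The estimator $\widehat R_n^\star$ is monetary. Assume (1), $m=\tau k+o(\sqrt k)$ and $\gamma\in I$. If $\mathcal C_2(\gamma,\rho,A)$ holds and $\sqrt kA(n/k)\to\lambda\in\mathbb R$, then*
$$\sqrt k\left(\frac{\widehat R_n^\star}{R_n}-1\right)\xrightarrow{d}\mathcal N\big(\lambda\mu(\gamma,\rho),\ \sigma_\tau^2(\gamma)\big),$$
*where*
$$\mu(\gamma,\rho)=\frac1{M(\gamma)}\int s^{-\gamma}D_\rho(1/s)\,\big(dv_\gamma(s)-dg(s)\big).$$
*Under $\mathbb P_\gamma$, the same convergence holds with a centred limit.*

For $\tau=0$, the integrability condition $M(\gamma+1/2+\eta)<\infty$ has thus become $M(\gamma+\eta)<\infty$, under which El Methni and Stupfler (2018) obtain consistency only. Unlike theirs, our limit need not be centred when $\lambda\ne0$. By (3), its mean does vanish when $\rho=0$ or $\rho=-\gamma$.

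### 3.4 Consequences for trimming and winsorising

The Tail-Value-at-Risk, Dual Power and Proportional Hazard risk measures all have concave distortion functions.

**Proposition 3.** *Assume that $g$ is concave.*

*(i) For every $\gamma\in\Gamma_0$, $\sigma_0^2(\gamma)<V_\gamma(dg)$.*

*(ii) If $\tau>0$ and $\gamma\in\Gamma_\tau$, then $v_\gamma$ has an atom at $\tau$.*

By (i), the common asymptotic variance of the plug-in, trimmed and winsorised estimators is never optimal for these risk measures. Statement (ii) bears on the choice between trimming and winsorising, which the simulations of El Methni and Stupfler (2018) leave undecided. When a positive fraction of the exceedances is discarded, the optimal weights give a nonvanishing mass to the highest retained observation, as winsorising does. Every tangent measure on $J_\tau$ without such an atom has a strictly larger variance.

## 4 The case of the Tail-Value-at-Risk

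Let $g(s)=s$ and $\tau=0$, so that $M(\gamma)=1/(1-\gamma)$ and $\Gamma_0=(0,1)$. The variance $V_\gamma(dg)$ equals $2\gamma^2(1-\gamma)/(1-2\gamma)$ for $\gamma<1/2$ and is infinite otherwise.

A natural benchmark is $X_{n-k,n}+\widehat\varsigma/(1-\widehat\gamma)$, where $\widehat\gamma$ and $\widehat\varsigma$ are the maximum likelihood estimators of the shape and scale of a generalised Pareto distribution fitted to the excesses. It is location and scale equivariant, but is not constrained to be monotone. By the delta-method and the limit law of these estimators (Smith, 1987; Drees et al., 2004), its relative asymptotic variance is
$$\sigma^2_{\mathrm{ML}}(\gamma)=\gamma^2\left(1+\frac{(1+\gamma)(1-\gamma+2\gamma^2)}{(1-\gamma)^2}\right).$$

**Theorem 3.** *Let $g(s)=s$, $\tau=0$, $\gamma\in(0,1)$ and $\gamma_*=(\sqrt{17}-3)/4\approx0.281$.*

*(i) We have $\sigma_0^2(\gamma)\ge\sigma_{\mathrm{ML}}^2(\gamma)$, with equality if and only if $\gamma\le\gamma_*$.*

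*(ii) If $\gamma>\gamma_*$, then $W_\gamma(u)=f(\min(u,u_*))$ on $(0,1)$, where $f(u)=au+bu^{1+\gamma}$. Here $(a,b,u_*)$ is the only triple with $b<0$, $0<u_*<1$, $f'(u_*)\ge0$ and $f(u_*)<1$ such that*
$$\int_0^1\frac{f(\min(u,u_*))}u\,du=\frac1{1-\gamma},\qquad\int_0^1\frac{f(\min(u,u_*))}{u^{1-\gamma}}\,du=1,\qquad\int_{u_*}^1\frac{f(u)-f(u_*)}{u^2}\,du=0.\tag{8}$$
*Moreover, $\sigma_0^2(\gamma)=\gamma^2\big(1+a/(1-\gamma)+b\big)$.*

*(iii) As $\gamma\uparrow1$, $\sigma_0^2(\gamma)\sim2\exp(1/(1-\gamma))$.*

Monotonicity therefore costs nothing up to $\gamma_*$. Beyond this value, the optimal weights ignore the observations whose rank from the top lies between $ku_*$ and $k$, and keep an atom on the threshold. The cost eventually becomes exponential, since $\sigma^2_{\mathrm{ML}}(\gamma)$ grows only like $4/(1-\gamma)^2$. Table 1 gives some values.

| $\gamma$ | 0.25 | 0.4 | 0.5 | 0.6 | 0.7 | 0.8 |
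|---|---|---|---|---|---|---|
| $V_\gamma(dg)$ | 0.188 | 0.960 | $\infty$ | $\infty$ | $\infty$ | $\infty$ |
| $\sigma_0^2(\gamma)$ | 0.184 | 0.734 | 1.79 | 4.90 | 18.2 | 151 |
| $\sigma_{\mathrm{ML}}^2(\gamma)$ | 0.184 | 0.732 | 1.75 | 4.39 | 12.3 | 43.3 |
| $u_*$ | N/A | 0.37 | 0.19 | 0.089 | 0.033 | 0.0057 |

Table 1: Asymptotic variances for the Tail-Value-at-Risk. For $\gamma>\gamma_*$, system (8) is solved numerically.

## 5 Discussion and open questions

The results concern intermediate levels and independent data. The lower bound applies to monetary estimators only; Hill-based estimators, which give up cash-additivity, can have a smaller variance. Monetary estimators that use the top $Sk+1$ observations, for a fixed integer $S$, are covered on replacing $k$ by $Sk$ and $g$ by $g(\min(S\,\cdot,1))$.

We make no claim about the finite-sample performance of $\widehat R_n^\star$. For the fire insurance data of El Methni and Stupfler (2018), where $\widehat\gamma\approx0.7$ and $k=132$, the number $ku_*$ is only about 4, so the Gaussian limit should be used with caution. Nor do we claim that $\widehat R_n^\star$ is subadditive. A natural next problem is to find the smallest variance when the asymptotic bias must also vanish at a prescribed value of $\rho$.

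## References

Aichele, M., Cialenco, I., Jelito, D., Pitera, M., 2025. Coherent estimation of risk measures. arXiv:2510.05809.

Artzner, P., Delbaen, F., Eber, J.-M., Heath, D., 1999. Coherent measures of risk. Mathematical Finance 9, 203–228.

Bahadur, R.R., 1964. On Fisher's bound for asymptotic variances. Annals of Mathematical Statistics 35, 1545–1552.

Bhattacharya, S., Kallitsis, M., Stoev, S., 2017. Trimming the Hill estimator: robustness, optimality and adaptivity. arXiv:1705.03088.

Csörgő, S., Deheuvels, P., Mason, D., 1985. Kernel estimates of the tail index of a distribution. Annals of Statistics 13, 1050–1077.

Daouia, A., Stupfler, G., Usseglio-Carleve, A., 2025. Corrected inference about the extreme Expected Shortfall in the general max-domain of attraction. Toulouse School of Economics Working Paper 1565.

de Haan, L., Ferreira, A., 2006. Extreme Value Theory: An Introduction. Springer, New York.

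Drees, H., 1998. On smooth statistical tail functionals. Scandinavian Journal of Statistics 25, 187–210.

Drees, H., 2001. Minimax risk bounds in extreme value theory. Annals of Statistics 29, 266–294.

Drees, H., Ferreira, A., de Haan, L., 2004. On maximum likelihood estimation of the extreme value index. Annals of Applied Probability 14, 1179–1201.

El Methni, J., Stupfler, G., 2017. Extreme versions of Wang risk measures and their estimation for heavy-tailed distributions. Statistica Sinica 27, 907–930.

El Methni, J., Stupfler, G., 2018. Improved estimators of extreme Wang distortion risk measures for very heavy-tailed distributions. Econometrics and Statistics 6, 129–148.

Kakutani, S., 1941. Concrete representation of abstract (M)-spaces. Annals of Mathematics 42, 994–1024.

Kou, S., Peng, X., Heyde, C.C., 2013. External risk measures and Basel accords. Mathematics of Operations Research 38, 393–417.

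Necir, A., Rassoul, A., Zitikis, R., 2010. Estimating the conditional tail expectation in the case of heavy-tailed losses. Journal of Probability and Statistics, Article 596839.

Novak, S.Y., 2014. Lower bounds to the accuracy of inference on heavy tails. Bernoulli 20, 979–989.

Smith, R.L., 1987. Estimating tails of probability distributions. Annals of Statistics 15, 1174–1207.

Wang, S., 1996. Premium calculation by transforming the layer premium density. ASTIN Bulletin 26, 71–92.

## Appendix A: Preliminary results and their proofs

Write $\kappa=M'/M$, and let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(0,1)$. To a probability measure $w$ on $J_\tau$ we associate the following functions on $(0,\infty)$:
$$W(u)=w((0,u]),\qquad K(u)=\frac{W(u)}u,\qquad\phi(s)=\int_s^\infty\frac{K(u)}u\,du.$$
We call $K$ the kernel of $w$. Note that $K(s)=\phi(s)=1/s$ for $s\ge1$. Fubini's theorem gives
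$$\langle K,1\rangle=\int\log(1/s)\,dw(s),\qquad\langle K,u^\gamma\rangle=\int\frac{1-s^\gamma}\gamma\,dw(s),$$
$$\mathcal E(w):=\iint\frac{dw(s)\,dw(t)}{\max(s,t)}=\int_0^\infty K^2(u)\,du=1+\|K\|^2.$$
The relation $dv=M(\gamma)s^\gamma dw$ is a bijection between the probability measures $v$ on $J_\tau$ tangent to $g$ at $\gamma$ and the probability measures $w$ on $J_\tau$ such that
$$\int\log(1/s)\,dw(s)=\kappa(\gamma),\qquad\int s^\gamma dw(s)=\frac1{M(\gamma)}.\tag{9}$$
Under this bijection, $V_\gamma(v)=\gamma^2\mathcal E(w)$.

The first lemma explains the definition of $\Gamma_\tau$.

**Lemma 1.** *If $\gamma\in\Gamma_\tau$, then $(\kappa(\gamma),1/M(\gamma))$ is interior to the convex hull of $\{(\log(1/s),s^\gamma):s\in J_\tau\}$. Moreover, with $\log(1/0)=\infty$,*
$$0<\log M(\gamma)<\gamma\kappa(\gamma)<\gamma\log(1/\tau).$$

**Proof of Lemma 1.** Jensen's inequality for the nondegenerate probability measure $s^{-\gamma}dg(s)/M(\gamma)$ gives $e^{-\gamma\kappa(\gamma)}<1/M(\gamma)<1$. For $\tau=0$, the interior of the hull is $\{(x,y):e^{-\gamma x}<y<1\}$, and the result follows.

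For $\tau>0$, the interior is the region between the curve and its chord,
$$\left\{(x,y):e^{-\gamma x}<y<1-\frac{1-\tau^\gamma}{\log(1/\tau)}\,x\right\},$$
on which $x<\log(1/\tau)$. At our point, the upper inequality is exactly (4). ∎

The second lemma solves the minimisation problem and provides the inequality on which the lower bound rests.

**Lemma 2.** *Let $\gamma\in\Gamma_\tau$.*

*(i) There is a unique minimiser $w_\gamma$ of $\mathcal E$ under (9). Its distribution function has the form (5).*

*(ii) Its kernel $K_\gamma$ is continuous in $\gamma$ as an element of $L^2(0,1)$. For each compact $H\subset\Gamma_\tau$, there is $C_1$ such that $K_\gamma\le C_1$ for all $\gamma\in H$.*

*(iii) There is a function $\ell(s)=c_0+c_1\log(1/s)+c_2s^\gamma$ such that $\ell\le\phi_\gamma$ on $J_\tau$ and $\int\ell\,dw_\gamma=\mathcal E(w_\gamma)$.*

**Proof of Lemma 2.** (i) Let $\mathcal K$ be the set of kernels belonging to $L^2(0,1)$. It consists of those $K\in L^2(0,1)$ for which $uK(u)$ is almost everywhere equal to a nondecreasing $[0,1]$-valued function vanishing on $(0,\tau)$. Indeed, square integrability excludes mass at 0, and any missing mass is placed at 1. Hence $\mathcal K$ is closed and convex.

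Put $\Pi_\gamma K=(\langle K,1\rangle,\langle K,u^\gamma\rangle)$. Then (9) reads $\Pi_\gamma K=y_\gamma$, where
$$y_\gamma=\big(\kappa(\gamma),\,(1-1/M(\gamma))/\gamma\big).$$
Let $K^s(u)=\mathbb I\{u\ge s\}/u$ be the kernel of $\delta_s$. By Lemma 1, $y_\gamma$ is interior to the convex hull of $\{\Pi_\gamma K^s:s\in F\}$ for some finite $F\subset J_\tau$. The constraint set is thus nonempty, closed and convex, and has a unique element $K_\gamma$ of smallest norm.

The convex function $y\mapsto\inf\{\|K\|^2/2:K\in\mathcal K,\ \Pi_\gamma K=y\}$ is finite near $y_\gamma$, so it has a subgradient $(a,b)$ there. Therefore
$$\tfrac12\|K\|^2\ge\tfrac12\|K_\gamma\|^2+\langle a+bu^\gamma,K-K_\gamma\rangle\qquad\text{for all }K\in\mathcal K.\tag{10}$$
In other words, $K_\gamma$ is the projection of $a+bu^\gamma$ on $\mathcal K$. With $f(u)=au+bu^{1+\gamma}$, the function $W_\gamma$ is thus the unique admissible minimiser of $\int_\tau^1(W-f)^2u^{-2}du$.

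If $f_+=\max(f,0)$ is nondecreasing on $[0,1]$, as happens when $b\ge0$, pointwise minimisation gives $W_\gamma=\min(1,f_+)$. This is (5).

Otherwise $a>0>b$, and $f$ increases up to some $u_0\in(0,1)$ and decreases afterwards. Let $u_1=\max(u_0,\tau)$. On $(u_1,1)$, $W_\gamma$ is nondecreasing and $f$ is decreasing. Some constant $c\in[W_\gamma(u_1),W_\gamma(1-)]$ therefore lies between $W_\gamma(u)$ and $f(u)$ for all $u$ in this interval. Replace $W_\gamma$ by $c$ on $(u_1,1)$ and by $\min(c,f)$ on $(\tau,u_1)$, and then replace $c$ by $\min(c,f(u_0))$. These changes do not increase $|W_\gamma-f|$ anywhere, and they produce an admissible function of the form (5). By uniqueness, this function is $W_\gamma$. Finally, $c>0$ because $\kappa(\gamma)>0$.

(ii) For $\theta$ near $\gamma$, the convex hull of $\{\Pi_\theta K^s:s\in F\}$ contains a disc of fixed radius $r>0$ centred at $y_\theta$. By (10), the multipliers satisfy $r|(a_\theta,b_\theta)|\le\max_{s\in F}\|K^s\|^2/2$. They are thus locally bounded, and (5) gives $K_\theta\le\max(1,|a_\theta|+|b_\theta|)$.

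If $\theta_j\to\gamma$, any subsequence has a further subsequence along which the multipliers converge to some $(a,b)$. By continuity of projections, $K_{\theta_j}$ then converges to the projection $K$ of $a+bu^\gamma$, and $\Pi_\gamma K=y_\gamma$. On the constraint set, the squared distance to $a+bu^\gamma$ differs from the squared norm by a constant. Hence $K=K_\gamma$.

(iii) The projection satisfies $\langle K_\gamma-a-bu^\gamma,K^s-K_\gamma\rangle\ge0$ for all $s\in J_\tau$. With $\ell_0(s)=a\log(1/s)+b(1-s^\gamma)/\gamma$, this reads
$$\phi_\gamma(s)\ge\ell_0(s)+\mathcal E(w_\gamma)-\int\ell_0\,dw_\gamma.$$
Take $\ell$ to be the right-hand side. ∎

Since $W_\theta(u)\le C_1u$, we also have
$$\int_{(0,u]}\varphi\,dw_\theta\le C_1\int_0^u\varphi(s)\,ds\qquad(\theta\in H,\ 0<u\le1)\tag{11}$$
for every nonnegative nonincreasing function $\varphi$.

The third lemma compares two neighbouring tail indices. For monetary estimators $T_n$, set
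$$F_n(\gamma,t)=\mathbb P_\gamma\big(\sqrt k(T_n/R_n-1)\le t\big).$$

**Lemma 3.** *Let $\gamma\in\Gamma_0$, and let $w$ be a probability measure on $J_\tau$ that satisfies (9) and has a bounded kernel. Let $\ell(s)=c_0+c_1\log(1/s)+c_2s^\gamma$ satisfy $\ell\le\phi$ on $J_\tau$. If $h>0$ and $h\int\ell\,dw>t'-t$, then*
$$\limsup_{n\to\infty}\left[F_n(\gamma,t')-F_n\Big(\gamma+\frac{c_1h}{\sqrt k},t\Big)\right]\le2\Phi\left(\frac{h\sqrt{\mathcal E(w)}}{2\gamma}\right)-1.$$

**Proof of Lemma 3.** Let $E_1,\dots,E_n$ be independent standard exponential variables, and let $S_i=(n/k)e^{-E_i}$, which is uniform on $(0,n/k)$. For a decreasing function $Q$, write $T_n[Q]$ for the estimator computed from $Q(S_1),\dots,Q(S_n)$. It depends only on the $Q(S_{i,n})$ with $m<i\le k+1$. By homogeneity, the law of $T_n/R_n$ under $\mathbb P_\theta$ is that of $T_n[s^{-\theta}]/M(\theta)$.

Put $\varepsilon=h/\sqrt k$ and $\gamma_n=\gamma+c_1\varepsilon$, and define the decreasing function
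$$Q_n(s)=s^{-\gamma}\exp\big(\varepsilon[\phi(s)-k/n]\big).$$

*Step 1: domination.* The inequality $1+x\le e^x$ gives, uniformly in $s\in(0,2]$,
$$e^{c_0\varepsilon}s^{-\gamma_n}+c_2\varepsilon\le s^{-\gamma}\exp\big(\varepsilon[c_0+c_1\log(1/s)+c_2e^{-c_0\varepsilon}s^{\gamma_n}]\big)=s^{-\gamma}\exp\big(\varepsilon[\ell(s)+o(1)]\big).$$
Now $S_{m+1,n}\to\tau$ and $S_{k+1,n}\to1$ in probability, and $\ell-\phi$ is continuous on $(0,\infty)$ and nonpositive on $J_\tau$. There is therefore $\zeta_n=o_{\mathbb P}(1)$ such that the left-hand side is at most $e^{\varepsilon\zeta_n}Q_n(s)$ at every $s=S_{i,n}$ with $m<i\le k+1$. As $T_n$ is monetary,
$$e^{c_0\varepsilon}T_n[s^{-\gamma_n}]+c_2\varepsilon\le e^{\varepsilon\zeta_n}T_n[Q_n].$$
By (9), $\int\ell\,dw=c_0+c_1\kappa(\gamma)+c_2/M(\gamma)$. On the event $\{T_n[s^{-\gamma_n}]>M(\gamma_n)(1+t/\sqrt k)\}$, a Taylor expansion thus yields
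$$\sqrt k\left(\frac{T_n[Q_n]}{M(\gamma)}-1\right)\ge t+h\int\ell\,dw+o_{\mathbb P}(1).$$
It follows that
$$1-F_n(\gamma_n,t)\le1-F_n(\gamma,t')+d_n+o(1),\tag{12}$$
where $d_n$ is the total variation distance between the laws of $(Q_n(S_i))_{i\le n}$ and $(S_i^{-\gamma})_{i\le n}$.

*Step 2: the limit of $d_n$.* Let $\xi=\varepsilon/\gamma$ and $\psi_n(x)=\phi((n/k)e^{-x})-k/n$. Then $\psi_n(0)=0$, and $\psi_n'(x)=K((n/k)e^{-x})$ almost everywhere. Taking logarithms shows that $d_n$ is the distance between the laws of $(E_i+\xi\psi_n(E_i))_{i\le n}$ and $(E_i)_{i\le n}$.

The map $x\mapsto x+\xi\psi_n(x)$ is an increasing bi-Lipschitz bijection of $[0,\infty)$. The log-likelihood ratio of the second law with respect to the first, evaluated at the first sample, is therefore
$$\Lambda_n=\sum_{i=1}^n\big[\log(1+\xi\psi_n'(E_i))-\xi\psi_n(E_i)\big]=\xi\sum_{i=1}^n(\psi_n'-\psi_n)(E_i)-\frac{\xi^2}2(1+O(\xi))\sum_{i=1}^n\psi_n'(E_i)^2.$$
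Integration by parts gives $\mathbb E[(\psi_n'-\psi_n)(E_1)]=0$ and
$$\mathbb E[(\psi_n'-\psi_n)(E_1)^2]=\mathbb E[\psi_n'(E_1)^2]=\frac kn\int_0^{n/k}K^2(u)\,du.$$
Since $K$ is bounded, $\phi$ grows at most logarithmically at 0. Both $K^4$ and $\phi^4$ are thus integrable on $(0,\infty)$, so the fourth moments of $\psi_n'(E_1)$ and $\psi_n(E_1)$ are $O(k/n)$.

Lyapunov's theorem for the first sum and Chebyshev's inequality for the second now give
$$\Lambda_n\xrightarrow{d}\mathcal N(-\nu^2/2,\nu^2),\qquad\text{with }\nu=h\sqrt{\mathcal E(w)}/\gamma.$$
Hence $d_n=\mathbb E(1-e^{\Lambda_n})_+\to2\Phi(\nu/2)-1$, and (12) concludes the proof. ∎

The last lemma restricts the way in which a tangent measure can cross $dg$.

**Lemma 4.** *Let $v$ be tangent to $g$ at $\gamma\in\Gamma_0$, and let $0<s_1\le s_2\le1$. If $v\ge dg$ on $(s_1,s_2)$ and $v\le dg$ outside $[s_1,s_2]$, then $v=dg$.*

**Proof of Lemma 4.** Subtract from $y\log y$ its secant through $s_1^{-\gamma}$ and $s_2^{-\gamma}$, or its tangent if $s_1=s_2$. Let $\chi(s)$ be the result at $y=s^{-\gamma}$. By strict convexity, $\chi$ is negative on $(s_1,s_2)$ and positive outside $[s_1,s_2]$. The measure $\chi\,(dg-dv)$ is therefore nonnegative, and its total mass is 0 by (3). Hence $dg-dv$ is carried by $\{s_1,s_2\}$. It integrates both $1$ and $s^{-\gamma}$ to zero, so it vanishes. ∎

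## Appendix B: Proofs of the main results

**Proof of Proposition 1.** Set $dv_\gamma=M(\gamma)s^\gamma dw_\gamma$ and apply Lemma 2(i) and (ii), noting that $\sigma_\tau^2(\gamma)=\gamma^2(1+\|K_\gamma\|^2)$. ∎

**Proof of Theorem 1.** Let $G(\gamma)$ be the integrand on the right-hand side, and fix $\eta>0$. Extend $F_n(\cdot,t)$ by 0 outside $\Gamma_0$. For $r\in\mathbb Q$, let $B_r$ be the Borel set of those $\gamma\in B$ such that
$$\limsup_{n\to\infty}\big[F_n(\gamma,t')-F_n(\gamma+r/\sqrt k,t)\big]\le G(\gamma)+\eta.$$
These sets cover $B$. Indeed, apply Lemma 3 with $w=w_\gamma$ and the function $\ell$ of Lemma 2(iii). Take $h$ slightly larger than $(t'-t)/\mathcal E(w_\gamma)$ and such that $c_1h$ is rational, and recall that $\sigma_\tau(\gamma)=\gamma\sqrt{\mathcal E(w_\gamma)}$.

Shrink the $B_r$ so that they partition $B$. By continuity of translations in $L^1$, applied to the indicator of $B_r$,
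$$\int_{B_r}\big[F_n(\gamma+r/\sqrt k,t)-F_n(\gamma,t)\big]\,d\gamma\to0.$$
The reverse Fatou lemma then gives
$$\limsup_{n\to\infty}\int_{B_r}\big[F_n(\gamma,t')-F_n(\gamma,t)\big]\,d\gamma\le\int_{B_r}(G(\gamma)+\eta)\,d\gamma.$$
The integrals on the left are bounded by the Lebesgue measures of the $B_r$, which are summable. We may therefore sum over $r$ and let $\eta\to0$. ∎

**Proof of Corollary 1.** By Fatou's lemma, and since $B$ is arbitrary in Theorem 1, almost every $\gamma\in I$ satisfies
$$\liminf_{n\to\infty}\,[F_n(\gamma,t')-F_n(\gamma,t)]\le2\Phi\left(\frac{t'-t}{2\sigma_\tau(\gamma)}\right)-1$$
for all rational $t<t'$. The portmanteau theorem gives the same bound for $\mathbb P(t<Z_\gamma<t')$, and it extends to real endpoints by monotone convergence. Thus $\mathbb P(|Z_\gamma-z|\ge x)\ge2\Phi(-x/\sigma_\tau(\gamma))$ for all $z\in\mathbb R$ and $x>0$. Integrate against $2x\,dx$. ∎

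**Proof of Remark 1.** The proof of Lemma 3 does not use the nondegeneracy of $dg$. Take $w=\delta_{s_*}$, for which $\phi(s)=1/\max(s,s_*)$ and $\mathcal E(w)=1/s_*$. For $\eta'\in(0,1)$, let
$$\ell(s)=\frac{1-\eta'}{s_*}-N\big[(s/s_*)^\gamma-1-\gamma\log(s/s_*)\big].$$
The bracket is nonnegative, and is bounded away from 0 outside any neighbourhood of $s_*$. Hence $\ell\le\phi$ for $N$ large, while $\int\ell\,dw=(1-\eta')\mathcal E(w)$. The two preceding proofs apply with $\eta'$ small enough. ∎

**Proof of Proposition 2.** Lemma 1, with $s_0$ in place of $\tau$, gives $1<M(t)<s_0^{-t}$ on $H$. Thus $s_0<x(t)<1$ and $0<\pi(t)<1$, which proves the first claim. By Lemma 1 and (4),
$$(\log x)'(t)=\frac{\log M(t)-t\kappa(t)}{t^2}<0,\qquad(\log\pi)'(t)=\frac{M'(t)}{M(t)-1}-\frac{\log(1/s_0)}{1-s_0^t}<0.$$
Both derivatives are bounded away from 0 on $H$.

Write $p=p_{\theta,\theta'}$ and $\Delta=|\theta-\theta'|$. Then
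$$M_p(t)-M(t)=\begin{cases}x(\bar\theta)^{-t}-x(t)^{-t}&\text{if }\theta\le\theta',\\ (\pi(\bar\theta)-\pi(t))(s_0^{-t}-1)&\text{if }\theta>\theta'.\end{cases}$$
There is consequently $c_H>0$ such that, in both cases,
$$M_p(\theta)\ge M(\theta)+c_H\Delta,\qquad M_p(\theta')\le M(\theta')-c_H\Delta.$$

By (11), the second derivative of $t\mapsto M_{v_\theta}(t)=M(\theta)\int s^{\theta-t}dw_\theta$ is bounded uniformly in $\theta\in H$ and $|t-\theta|\le1/4$. Tangency and Taylor's formula then give a constant $C_2$ such that $|M_{v_\theta}(\theta')-M(\theta')|\le C_2\Delta^2$ when $\Delta\le1/4$.

Let $C\ge\max(4,2C_2/c_H)$. The measure $v_\theta$ enters (6) only if $\omega<1$. In that case $\Delta<1/4$ and $C_2\Delta^2\le\omega c_H\Delta/2$. Hence, in all cases,
$$M_{v_{\theta,\theta'}}(\theta)-M(\theta)\ge\omega c_H\Delta,\qquad M_{v_{\theta,\theta'}}(\theta')-M(\theta')\le-\omega c_H\Delta/2.$$
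Finally, $\Delta$ is bounded, so $\omega c_H\Delta/2\ge\Delta^2/C$ for all $\theta,\theta'\in H$ once $C$ is large enough. ∎

**Proof of Theorem 2.** Each $\widehat R_n(v)$ is monetary and lies between $X_{n-k,n}$ and $X_{n-m,n}$. These properties pass to suprema and infima.

We use two results from de Haan and Ferreira (2006). By their Theorem 2.3.9, there is $A_0\sim A$ such that, for any $\eta>0$, all large $t$ and all $x\ge1$,
$$\left|\frac{U(tx)/U(t)-x^\gamma}{A_0(t)}-x^\gamma D_\rho(x)\right|\le\eta x^{\gamma+\rho+\eta}.$$
Since $\gamma\in\Gamma_0$, integrating with $x=1/s$ gives
$$\sqrt k\left(\frac{R_n}{U(n/k)}-M(\gamma)\right)\to\lambda\int s^{-\gamma}D_\rho(1/s)\,dg(s).\tag{13}$$
By their Theorem 2.4.8, there are standard Brownian motions $\mathbb B_n$ on a suitable probability space such that, for small $\eta\in(0,1/4)$,
$$\sup_{0<s\le1}s^{\gamma+1/2+\eta}\left|\sqrt k\left(\frac{X_{n-\lfloor ks\rfloor,n}}{U(n/k)}-s^{-\gamma}\right)-Y_n(s)\right|\xrightarrow{\mathbb P}0,\tag{14}$$
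where $Y_n(s)=\gamma s^{-\gamma-1}\mathbb B_n(s)+\lambda s^{-\gamma}D_\rho(1/s)$. Under $\mathbb P_\gamma$, (13) and (14) hold with $\lambda=0$; see their Lemma 2.4.10.

Put $|z|_*=\sup_{s\in J_\tau}s^{\gamma+1/2+\eta}|z(s)|$ and
$$Z_n(s)=\sqrt k\left(\frac{X_{n-\max(m,\lfloor ks\rfloor),n}}{U(n/k)}-\max(s,m/k)^{-\gamma}\right).$$
The law of $Y_n$ does not depend on $n$, its paths are continuous on $(0,1]$, and $s^{\gamma+1/2+\eta}Y_n(s)\to0$ almost surely as $s\to0$. Applying (14) at $\max(s,m/k)$ therefore gives $|Z_n-Y_n|_*=o_{\mathbb P}(1)$ and $|Z_n|_*=O_{\mathbb P}(1)$. Moreover,
$$\sqrt k\left(\frac{\widehat R_n(v)}{U(n/k)}-M(\gamma)\right)=\sqrt k\,\big(M_v(\gamma)-M(\gamma)\big)+\int Z_n\,dv-L_n(v),\tag{15}$$
where $L_n(v)=\sqrt k\int[s^{-\gamma}-\max(s,m/k)^{-\gamma}]\,dv(s)\ge0$.

For large $n$ we have $\gamma\in H_n$, so that
$$\inf_{\theta\in H_n}\widehat R_n(v_{\gamma,\theta})\le\widehat R_n^\star\le\sup_{\theta\in H_n}\widehat R_n(v_{\theta,\gamma}).\tag{16}$$
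We control the terms of (15) for the measures appearing in (16).

*The winsorising term.* It can be dropped from the upper bound, being nonnegative. For the lower bound, suppose first that $\tau>0$. Then $L_n(v_{\gamma,\theta})=O(\sqrt k\,|m/k-\tau|)=o(1)$ uniformly in $\theta$. If $\tau=0$, the measures $p_{\gamma,\theta}$ are carried by $[1/\log k,1]$, which is contained in $[m/k,1]$ for large $n$. Hence $L_n(v_{\gamma,\theta})\le\sqrt kM(\gamma)W_\gamma(m/k)=O(m/\sqrt k)=o(1)$.

*Distant values of $\theta$.* The measure $v_\theta$ enters $v_{\theta,\gamma}$ only when $|\theta-\gamma|<1/\log k$. For such $\theta$ and large $n$, (11) gives
$$\int_{(0,u]}s^{-\gamma-1/2-\eta}dv_\theta(s)=O(u^{1/4-\eta})\quad\text{uniformly in }\theta\text{ and }u\le1.\tag{17}$$
The measures $p_{\theta,\gamma}$ and $p_{\gamma,\theta}$ integrate $s^{-\gamma-1/2-\eta}$ to at most $(\log k)^{\gamma+1}$. Thus $\int Z_n\,dv=O_{\mathbb P}((\log k)^{\gamma+1})$ uniformly over the measures in (16).

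If $|\theta-\gamma|>k^{-1/8}$, then by (7) the first term on the right of (15) is at least $k^{1/4}/\log k$ for $v_{\gamma,\theta}$, and at most $-k^{1/4}/\log k$ for $v_{\theta,\gamma}$. At $\theta=\gamma$, the quantity (15) is $O_{\mathbb P}(1)$. With probability tending to 1, the distant values of $\theta$ therefore affect neither side of (16).

*Nearby values of $\theta$.* If $|\theta-\gamma|\le k^{-1/8}$, then $\omega\le k^{-1/8}\log k$. Uniformly in such $\theta$,
$$\int Z_n\,dv_{\gamma,\theta}=\int Y_n\,dv_\gamma+o_{\mathbb P}(1),\qquad\int Z_n\,dv_{\theta,\gamma}=\int Y_n\,dv_\theta+o_{\mathbb P}(1).$$
By Lemma 2(ii), $w_\theta\to w_\gamma$ weakly as $\theta\to\gamma$, and hence $v_\theta\to v_\gamma$ weakly. Together with (17), which holds on a fixed neighbourhood of $\gamma$, this shows that $\theta\mapsto\int Y_n\,dv_\theta$ is almost surely continuous at $\gamma$. Its law does not depend on $n$, so $v_\theta$ may be replaced by $v_\gamma$ in the last display.

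The first term on the right of (15) is nonnegative for $v_{\gamma,\theta}$ and nonpositive for $v_{\theta,\gamma}$. The two sides of (16) thus give
$$\sqrt k\left(\frac{\widehat R_n^\star}{U(n/k)}-M(\gamma)\right)=\int Y_n\,dv_\gamma+o_{\mathbb P}(1).$$
The integral is Gaussian, with mean $\lambda\int s^{-\gamma}D_\rho(1/s)\,dv_\gamma(s)$ and variance $M(\gamma)^2\sigma_\tau^2(\gamma)$. Subtract (13) and divide by $R_n/U(n/k)$, which converges to $M(\gamma)$. ∎

**Proof of Proposition 3.** (i) Concavity gives $g(u)\ge u$. The kernel associated with $dg$ is therefore at least $u^{-\gamma}/M(\gamma)$ on $(0,1)$, and is unbounded. Since $K_\gamma$ is bounded, $dg\ne v_\gamma$, and uniqueness gives the strict inequality.

(ii) Suppose that $W_\gamma(\tau)=0$. Since $\kappa(\gamma)>0$, the function $W_\gamma$ does not vanish identically on $[\tau,1)$. Then (5) forces $a<0<b$ and $W_\gamma=\min(1,f_+)$, with $f(u)=au+bu^{1+\gamma}$.

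Thus $v_\gamma$ is carried by an interval $(u_1,u_2]\subset(\tau,1]$ and has the increasing density $M(\gamma)s^\gamma f'(s)$ on $(u_1,u_2)$. The density of $dg$ is nonincreasing. Lemma 4 therefore applies with $s_2=u_2$ and gives $v_\gamma=dg$. This is impossible, because $dg$ charges $(0,\tau)$. ∎

**Proof of Theorem 3.** (i) Here the constraints are $\langle K,1\rangle=1/(1-\gamma)$ and $\langle K,u^\gamma\rangle=1$. Their unique solution of smallest norm in all of $L^2(0,1)$ lies in the span of $1$ and $u^\gamma$, and equals
$$K^\circ(u)=\frac{1+\gamma}{1-\gamma}\big(2-(1+2\gamma)u^\gamma\big).$$
A direct computation gives $\gamma^2(1+\|K^\circ\|^2)=\sigma^2_{\mathrm{ML}}(\gamma)$. This proves the inequality, with equality if and only if $K^\circ\in\mathcal K$.

The function $uK^\circ(u)$ vanishes at 0 and equals $1-2\gamma^2/(1-\gamma)<1$ at 1. It is nondecreasing on $[0,1]$ if and only if $(1+\gamma)(1+2\gamma)\le2$, that is, $\gamma\le\gamma_*$.

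(ii) By (5), $v_\gamma$ consists of a possible atom at 1 and of the density $M(\gamma)(as^\gamma+(1+\gamma)bs^{2\gamma})$ on an interval. This density is a polynomial of degree at most two in $s^\gamma$ without constant term. The set where it exceeds 1 is thus a possibly empty interval bounded away from 0.

Since $v_\gamma\ne dg$ by Proposition 3(i), Lemma 4 shows that the atom is present, so $W_\gamma(1-)<1$. If $b\ge0$, we would then have $W_\gamma=f_+$. The density would be nondecreasing on $(0,1)$, contradicting Lemma 4 with $s_2=1$. Hence $b<0<a$, and $W_\gamma(u)=f(\min(u,u_*))$ for some $u_*\in(0,1]$ with $f'(u_*)\ge0$. If $u_*=1$ then $K_\gamma=K^\circ$, which (i) excludes for $\gamma>\gamma_*$.

The first two equations in (8) are the constraints. Since $W_\gamma(1-)<1$, we have $(1+t)K_\gamma\in\mathcal K$ for small $|t|$. The projection property then gives $\langle K_\gamma-a-bu^\gamma,K_\gamma\rangle=0$. This is the third equation, and it also shows that $\|K_\gamma\|^2=a/(1-\gamma)+b$.

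Conversely, take any triple as in the statement, and let $\widetilde K\in\mathcal K$ be the corresponding kernel. The function $f(u_*)-f$ is strictly convex and vanishes at $u_*$. By the third equation, it is first negative and then positive on $(u_*,1)$, and has zero integral against $u^{-2}du$. For any $K\in\mathcal K$, the monotonicity of $W$ therefore gives
$$\langle\widetilde K-a-bu^\gamma,K\rangle=\int_{u_*}^1\frac{f(u_*)-f(u)}{u^2}\,W(u)\,du\ge0,$$
with equality for $K=\widetilde K$. So $\widetilde K$ is the projection of $a+bu^\gamma$ on $\mathcal K$. It satisfies the constraints, hence equals $K_\gamma$, and this determines the triple.

(iii) Let $\gamma\ge1/2$, and put $L=\log(1/u_*)$, $\alpha=au_*$, $r=-bu_*^\gamma/a$ and $c=f(u_*)=\alpha(1-r)$. Then $0<r\le1/(1+\gamma)$ and $c<1$, so that $\alpha\le3$. System (8) becomes
$$\alpha\Big(1-\frac r{1+\gamma}\Big)+cL=\frac1{1-\gamma},\qquad\alpha e^{-\gamma L}\Big(\frac1{1+\gamma}-\frac r{1+2\gamma}\Big)+c\,\frac{1-e^{-\gamma L}}\gamma=1,$$
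$$r=\frac{L-1+e^{-L}}{(e^{\gamma L}-1)/\gamma-1+e^{-L}}.$$
As $\gamma\uparrow1$, the first equation gives $L\to\infty$. The third then gives $r\to0$, and the second gives $c=\gamma+O(e^{-L/2})$, so that $\alpha\to1$. Returning to the first equation, we find $\gamma L=\gamma/(1-\gamma)+o(1)$. Finally,
$$\|K_\gamma\|^2=e^L\big[\alpha^2(1+O(r))+c^2(1-e^{-L})\big]\sim2e^L\sim2\exp\left(\frac1{1-\gamma}\right),$$
and $\sigma_0^2(\gamma)=\gamma^2(1+\|K_\gamma\|^2)$. ∎
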